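# The Price of Modularity: Minimax Rates for Gating Independently Trained Generative Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Can generative experts, each trained in isolation on one domain, be gated so as to match a model retrained on any mixture of the domains? We give a minimax answer for general model classes, without realizability or convexity assumptions. For every fixed number $p\ge3$ of domains, with $n$ samples each, the optimal excess KL divergence over retraining is $\Theta(1/\log^2 n)$. Training on the pooled data converges at a polynomial rate.

The upper bound comes from a per-domain rule that averages maximum-likelihood fits over geometrically growing model sizes. The same experts serve all mixtures, and the gate is just the vector of mixture weights. The lower bound, $\Omega(\log^2p/\log^2n)$, holds for all training rules and for gates chosen by an oracle from a class whose description length is a constant fraction of the monolithic model's. It persists with unlimited data if each expert is limited to $n$ bits. Finally, a polynomial rate returns when the data owners may exchange models over several rounds.

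## 1 Introduction

In modular training, each data owner fits an expert to its own domain. The experts are then frozen and combined by a small gate (Li et al., 2022; Morrison et al., 2026). Cortes, Mohri and Zhong (2026) gave this practice a theoretical framework and posed two questions. Can such a system match monolithic training? Can it do so for every mixture of the domains?

Their fixed-mixture guarantee and their JSD gap theorem together bound the excess loss over retraining by the Jensen–Shannon divergence of the domains. That bound does not decrease with more data. They obtain agreement with retraining under a linear-model assumption, and related results assume Bayes-optimal experts (Thudi et al., 2025; Belenki et al., 2025).

For a general class, best-in-class experts do fail. Let two domains be point masses on the first and second of three points, and let

$$\Pi=\{(.6,.1,.3),\ (.1,.6,.3),\ (.49,.49,.02)\}.$$

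The experts are the first two models. Every pointwise convex combination of them wastes mass $.3$ on the third point, so a normalized gate loses at least $\log 1.4$ to retraining on the uniform mixture. The question is whether some other way of training the experts closes the gap, and at what cost.

**Contributions.**

1. *Consistency for general classes.* One per-domain rule matches retraining on all mixtures up to $p^{O(1)}/\log^2(1/\rho)$, where $\rho$ is the usual estimation error of the class (Theorem 3.1). As a consequence, every monolithic model is matched on all domains at once by a constant gate (Corollary 3.2).
2. *A matching lower bound.* No training rule and no lightweight gate improves the rate in $n$ (Theorem 3.4, Corollary 3.5). Excess loss $\epsilon$ therefore costs $\exp(\Theta(\epsilon^{-1/2}))$ samples in the worst case, for fixed $p\geq3$. With polynomially many domains, the gap need not vanish at all.
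3. *Independence is the obstacle.* If the owners exchange one base model per round, the same constant gate achieves a polynomial rate (Theorem 3.6).

**Organization.** Section 2 defines the problem, Section 3 states the results, and Section 4 gives the algorithms. The appendices contain the full proofs.

**Related Work.** Multiple-source adaptation bounds the loss of a combination by the losses of the experts (Mansour et al., 2008; Hoffman et al., 2018). Our benchmark is instead the best model for the target mixture. Work on one-shot distributed estimation, such as Salehkaleybar et al. (2021), limits message length and permits an arbitrary decoder. Here the messages are generative models and the decoder is a gate.

We borrow several ideas. Błasiok et al. (2024) showed that a size penalty makes a loss minimizer multicalibrated, and Lemma C.1 is a log-loss version of their argument. Plateaus of the learning curve also underlie Dwork and Tankala (2025) and Eaton et al. (2026). The latter obtain agreement $\epsilon$ between models trained on the *same* distribution at size $2^{O(1/\epsilon)}$. Averaging over a logarithmic range of scales to obtain a nearly additive map is familiar from twisted sums and interpolation theory (Kalton and Peck, 1979; Jawerth et al., 1986). Lemma B.1 resembles the analysis of alternating minimization (Csiszár and Tusnády, 1984). The chain of instances in the lower bound resembles coordinated-attack arguments (Varghese and Lynch, 1996). To our knowledge, no earlier result gives either a vanishing gap for general classes or a lower bound covering all training rules and lightweight gates.

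## 2 Setup & Problem Formulation

Let $\mathcal X$ be a finite set, such as the token sequences of a given length. Let $\Pi$ be a closed class of distributions on $\mathcal X$ with $\pi(x)\ge e^{-M}$, where $M\ge1$. The domains $P_1,\dots,P_p$, $p\ge2$, are arbitrary distributions. For $\lambda$ in the simplex $\Delta$, write $P_\lambda=\sum_k\lambda_kP_k$. For experts $Q_1,\dots,Q_p$, write $Q_\lambda=\sum_k\lambda_kQ_k$.

Let $\mathcal L_k(Q)=\mathbb E_{P_k}[-\log Q]$, and let $\widehat{\mathcal L}_k$ be its empirical version on $n$ i.i.d. samples. The *excess loss over retraining* is

$$\mathcal E_\lambda(Q)=\mathrm{KL}(P_\lambda\|Q)-\min_{\pi\in\Pi}\mathrm{KL}(P_\lambda\|\pi).$$

We also write $\mathrm{JSD}^\lambda=\sum_k\lambda_k\mathrm{KL}(P_k\|P_\lambda)\le\log p$.

**Independent training.** Owner $k$ produces $Q_k$ without access to $\lambda$ or to the other domains. The owners may use different rules and may share a random seed. A rule has *budget $n$* if either

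- it sees only $n$ i.i.d. samples from $P_k$, or
- it sees $P_k$ exactly but outputs a member of a fixed list of $2^n$ distributions.

**Gates.** A gate class $\mathcal G$ is a set of functions $g:\mathcal X\times[p]\to[0,\infty)$, fixed before training. For $g\in\mathcal G$ and $a\in(0,\infty)^p$, put

$$\pi_{g,a}(x)=\sum_k a_k\,g(x,k)\,Q_k(x).$$

This includes the gated models of Cortes et al. The free vector $a$ also allows renormalization and arbitrary static reweighting. Infima of $\mathcal E_\lambda(\pi_{g,a})$ range over the pairs for which $\pi_{g,a}$ sums to one.

**Estimation error.** Let $\mathfrak R_n=\max_{x_1,\dots,x_n}\mathbb E_\sigma\sup_{\pi}\frac1n\sum_i\sigma_i\log\pi(x_i)$ be the Rademacher complexity of the log-likelihoods. Fix $\delta\in(0,1)$, and let $\rho\le1/2$ satisfy

$$\rho\ge\mathfrak R_n+M\sqrt{\log(2np/\delta)/n}.$$

Minimizing $\sum_k\lambda_k\widehat{\mathcal L}_k$ over $\Pi$ gives excess loss $O(\rho)$ with probability $1-\delta$. For finite classes, $\mathfrak R_n\le M\sqrt{2\log|\Pi|/n}$.

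**Formulas.** Our experts are built from several members of $\Pi$. A *formula of size $s$* is a function computed by a binary tree with $s$ leaves. Each leaf is $c$ or $c\pi$, with $c>0$ and $\pi\in\Pi$. Each internal node applies $+$, $\times$, $/$ or $\min$ pointwise. We write $|f|$ for the least size of a formula for $f$. Positive rescaling, and hence normalization, preserves size. Let $\Pi_s$ be the set of distributions of size at most $s$.

**Lemma 2.1.** *Each $\Pi_s$ is compact. For each $s$, with probability at least $1-\delta$, all $k$ and all $Q\in\Pi_s$ satisfy $|\mathcal L_k(Q)-\widehat{\mathcal L}_k(Q)|\le C_0s^2\rho$.*

The proof is in Appendix A. Throughout, $c,C,C_0$ are positive absolute constants, with $C_0\ge1$, and $s_j=(4p)^j$.

## 3 Theoretical Analysis

### 3.1 Matching Retraining on Every Mixture

**Theorem 3.1 (Upper Bound).** *There is an independent training rule, using $n$ samples per domain, such that with probability at least $1-\delta$,*

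$$\max_{\lambda\in\Delta}\mathcal E_\lambda(Q_\lambda)\le\frac{p^{C}}{\log^2(1/\rho)}.$$

*Each expert is a formula of size at most $\rho^{-1/2}$.*

*Proof Sketch.* Each owner fits a model at every scale $s_j$. The fit at scale $j$ cannot be improved much by a smaller formula. In particular, it cannot be improved much using the other owners' smaller fits, although the owner never sees them. The errors of the mixtures at different scales are therefore nearly orthogonal. Their squared norms have bounded sum, because knowing the domain label saves at most $\log p$ nats. Averaging $K$ scales then gives error of order $1/K^2$. A geometric weighting of blocks of scales handles misspecification. See Appendix C. ∎

Thus excess loss $\epsilon$ is reached once $\rho\le\exp(-p^{O(1)}/\sqrt\epsilon)$. The theorem also yields a single gate for all mixtures.

**Corollary 3.2 (Robust Gate).** *Let $\epsilon$ be the bound of Theorem 3.1. On the same event, for every $\pi\in\Pi$ there is $w\in\Delta$ such that*

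$$\mathrm{KL}(P_\lambda\|Q_w)\le\mathrm{KL}(P_\lambda\|\pi)+\epsilon\qquad\text{for all }\lambda\in\Delta.$$

*In particular, $\min_w\max_\lambda\mathrm{KL}(P_\lambda\|Q_w)\le\min_{\pi\in\Pi}\max_\lambda\mathrm{KL}(P_\lambda\|\pi)+\epsilon$.*

*Proof.* The function $\sum_k\lambda_k[\mathcal L_k(Q_w)-\mathcal L_k(\pi)]$ is continuous, convex in $w$ and linear in $\lambda$. It is at most $\epsilon$ when $w=\lambda$. Apply the minimax theorem. ∎

A simpler rule has a slower rate in $\rho$ but a better dependence on $p$.

**Theorem 3.3 (Dividing the JSD Gap).** *Let $Q_k$ be the average of maximum-likelihood fits to domain $k$ over $\Pi_{s_1},\dots,\Pi_{s_T}$. With probability at least $1-\delta$, for all $\lambda$,*

$$\mathcal E_\lambda(Q_\lambda)\le \mathrm{JSD}^\lambda/T+2C_0s_T^2\rho .$$

When $\rho\le(4p)^{-4}$, the choice $T=\lfloor\log(1/\rho)/(4\log4p)\rfloor$ gives $O(\log^2p/\log(1/\rho))$. See Appendix B.

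### 3.2 The Limit of Independent Training

**Theorem 3.4 (Lower Bound).** *Let $n\ge C$, $3\le p\le n$ and $30\log n\le d\le n$ be integers. There is a class $\Pi$ with $M\le d$ and $\log|\Pi|\le2d$ that has the following property. For all independent training rules with budget $n$ and every gate class with $|\mathcal G|\le2^{d/4}$, there are domains and a mixture $\lambda$ such that $\min_{\pi}\mathrm{KL}(P_\lambda\|\pi)\le2/n$ and*

$$\mathbb E\inf_{g,a}\|\pi_{g,a}-P_\lambda\|_1\ge c\,\frac{\log p}{\log n},\qquad \mathbb E\inf_{g,a}\mathcal E_\lambda(\pi_{g,a})\ge c\,\frac{\log^2p}{\log^2n}.$$

The infimum is inside the expectation, so the gate may be selected with full knowledge of the experts and the true domains. The restriction on $\log|\mathcal G|$ is necessary up to a constant factor: with uniform experts, the gates $g(x,k)=\pi(x)$ reproduce $\Pi$.

*Proof Sketch.* Index the domains by the nodes of a tree. Each domain carries a random pattern on its subtree, with a sign that alternates with depth. When a node is mixed with its children, the pattern cancels. Parent and children must therefore reproduce it to almost the same degree. A leaf must reproduce it fully, while the root cannot learn it at all. The tree has depth $O(\log n/\log p)$, so some family has a mismatch of order $\log p/\log n$.

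To stop the gate from repairing the mismatch, each domain also carries a private signal that survives in the mixture. This signal fixes the weight the gate can give to that expert. See Appendix D. ∎

**Corollary 3.5 (The Price of Modularity).** *Fix $p\ge3$. Let $\Pi$ range over the classes with $M\le n^{1/4}$ and $\log|\Pi|\le n^{1/4}$. Let $A$ range over independent rules using $n$ samples per domain. Then*

$$\sup_\Pi\ \inf_{A,\ |\mathcal G|\le|\Pi|^{1/12}}\ \sup_{P_1,\dots,P_p}\ \mathbb E\sup_\lambda\inf_{g,a}\mathcal E_\lambda(\pi_{g,a})=\Theta\Big(\frac1{\log^2n}\Big).$$

*On the same classes, pooled training has excess loss $O(n^{-1/8})$.*

*Proof.* For the lower bound, take $d=\lceil30\log n\rceil$ in Theorem 3.4 and note that $|\Pi|^{1/12}\le e^{d/6}\le2^{d/4}$.

For the upper bound, use Theorem 3.1 with $\mathcal G=\{1\}$, $\delta=1/n$ and $\rho=Cn^{-1/8}$. Boundary values of $\lambda$ are limits of positive vectors $a$. By Appendix A, a distribution of size $s$ has log-loss at most $(2s+1)M$, so the failure event contributes $O(n^{-1/2})$. ∎

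### 3.3 Interaction Restores a Polynomial Rate

**Theorem 3.6 (Exchanging Models).** *Let $\Pi$ be finite and $n\ge\max(T,2p)$. There is a $T$-round protocol, in which each owner publishes one member of $\Pi$ and one weight vector per round, such that with probability at least $1-\delta$,*

$$\max_\lambda\mathcal E_\lambda(Q_\lambda)\le\frac{\log p}{T}+C\,T^{3/2}(M+\log n)\sqrt{\frac{\log(|\Pi|/\delta)+p\log n}{n}}.$$

For the classes in Corollary 3.5, taking $T=\lceil n^{1/20}\rceil$ gives $O(n^{-1/20})$. The logarithmic rate is thus a cost of training in isolation. See Appendix B.

## 4 Training Algorithms

### 4.1 Multiscale Maximum Likelihood

Let $\widehat\ell_k(s)=\min_{Q\in\Pi_s}\widehat{\mathcal L}_k(Q)$ be the learning curve of owner $k$. Let $\kappa=p^{O(1)}\ge1$ be the constant of Lemma C.2. For an integer $K\ge1$, set

$$\gamma=\frac{\kappa}{1+\kappa},\qquad R=\lceil2(1+\kappa)\log K\rceil,\qquad K_r=\lceil\gamma^{r/3}K\rceil,$$

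$$a_0=0,\qquad a_{r+1}=a_r+6K_r,\qquad\Lambda=a_R+1.$$

**Algorithm 1 (run by each owner $k$ alone).**

1. For $j=1,\dots,\Lambda$, put $\tau_{k,j}=4\big(\widehat\ell_k(s_{j-1})-\widehat\ell_k(s_j)\big)/s_j$. Let $s$ be the smallest integer minimizing $\widehat\ell_k(s)+\tau_{k,j}s$ on $[s_{j-1},s_j]$. Let $Q_{k,j}$ minimize $\widehat{\mathcal L}_k$ over $\Pi_s$.
2. For $0\le r<R$, let $B_{k,r}$ be the average of $Q_{k,j}$ over the integers $j\in(a_r+K_r,\,a_r+2K_r]\cup(a_r+3K_r,\,a_r+4K_r]$.
3. Output $Q_k=(1-\gamma)\sum_{r<R}\gamma^rB_{k,r}+\gamma^RQ_{k,\Lambda}$.

Theorem 3.1 uses the largest $K$ for which $C_0s_\Lambda^2\rho\le16^{-K}$.

### 4.2 Training with Model Exchange

Let $\Gamma=\{v/\|v\|_1:v\in\mathbb Z_{\ge0}^p,\ 0<\|v\|_1\le n\}$.

**Algorithm 2.** Start with every $Q_{k,0}$ uniform. In round $j=1,\dots,T$, owner $k$ uses $\lfloor n/T\rfloor$ fresh samples to choose $Q_{k,j}$ by maximum likelihood among the distributions proportional to

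$$\pi\cdot\frac{\lambda_kQ_{k,j-1}}{\sum_l\lambda_lQ_{l,j-1}},\qquad\pi\in\Pi,\quad\lambda\in\Gamma,\quad\lambda_k>0.$$

It publishes the chosen pair $(\pi,\lambda)$. The final expert is $Q_k=\frac1T\sum_{j=1}^TQ_{k,j}$.

## 5 Conclusion

Independently trained experts can match retraining on every mixture whenever the estimation error $\rho$ of the model class tends to zero. For a fixed number of domains, at least three, the optimal worst-case rate is $1/\log^2n$. A lightweight gate does not improve this rate, whereas exchanging models does.

The results are statistical, and losses are measured per sequence. We make no claim that formulas can be fitted or normalized efficiently. The lower bound covers gates that are functions of $x$ from a class fixed in advance. It does not cover combiners that take the experts' scores or parameters as inputs. The optimal rate for $p=2$ and the exact dependence on $p$ remain open.

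## References

- Belenki, L., Agarwal, A., Shi, T., Toutanova, K. (2025). Optimizing pre-training data mixtures with mixtures of data expert models. arXiv:2502.15950.
- Błasiok, J., Gopalan, P., Hu, L., Kalai, A. T., Nakkiran, P. (2024). Loss minimization yields multicalibration for large neural networks. *ITCS*. arXiv:2304.09424.
- Cortes, C., Mohri, M., Zhong, Y. (2026). A theoretical framework for modular learning of robust generative models. arXiv:2602.17554.
- Csiszár, I., Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statistics and Decisions*, Suppl. 1.
- Dwork, C., Tankala, P. (2025). Supersimulators. arXiv:2509.17994.
- Eaton, E., Goel, S., Hussing, M., Kearns, M., Roth, A., Sengupta, S., Sorrell, J. (2026). Model agreement via anchoring. arXiv:2602.23360.
- Hoffman, J., Mohri, M., Zhang, N. (2018). Algorithms and theory for multiple-source adaptation. *NeurIPS*.
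- Jawerth, B., Rochberg, R., Weiss, G. (1986). Commutator and other second order estimates in real interpolation theory. *Arkiv för Matematik* 24.
- Kalton, N. J., Peck, N. T. (1979). Twisted sums of sequence spaces and the three space problem. *Trans. AMS* 255.
- Li, M., et al. (2022). Branch-Train-Merge: Embarrassingly parallel training of expert language models. arXiv:2208.03306.
- Mansour, Y., Mohri, M., Rostamizadeh, A. (2008). Domain adaptation with multiple sources. *NIPS*.
- Mohri, M., Rostamizadeh, A., Talwalkar, A. (2018). *Foundations of Machine Learning*, 2nd ed. MIT Press.
- Morrison, J., et al. (2026). Train separately, merge together: Modular post-training with mixture-of-experts. arXiv:2604.18473.
- Salehkaleybar, S., Sharifnassab, A., Golestani, S. J. (2021). One-shot federated learning: Theoretical limits and algorithms to achieve them. *JMLR* 22.
- Thudi, A., Rovers, E., Ruan, Y., Thrush, T., Maddison, C. J. (2025). MixMin: Finding data mixtures via convex minimization. *ICML*. arXiv:2502.10510.
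- Varghese, G., Lynch, N. (1996). A tradeoff between safety and liveness for randomized coordinated attack. *Information and Computation* 128.

## Appendix A. Uniform Convergence: Proof of Lemma 2.1

We use two standard facts (Mohri et al., 2018). Composition with a fixed 1-Lipschitz function does not increase Rademacher complexity. A class of complexity $\mathfrak R$ with values in an interval of length $B$ has uniform deviation at most $2\mathfrak R+B\sqrt{\log(2/\delta)/(2n)}$ with probability $1-\delta$.

**Canonical form.** For $t\in\mathbb R$ and $t_\pm=\max(\pm t,0)$, define

$$f\oplus_tg=\frac{e^tf+g}{e^t+1},\qquad f\wedge_tg=\min(e^{t_+}f,\ e^{t_-}g).$$

By induction, every formula is proportional to a *canonical* one with the same tree, leaves in $\Pi\cup\{1\}$, and operations $\times,/,\oplus_t,\wedge_t$.

Both new operations return a value between their arguments. A canonical formula of size at most $s$ therefore satisfies $|\log f|\le sM$. Since $|\mathcal X|\le e^M$, its normalization is at least $e^{-(2s+1)M}$. As $t\to\pm\infty$, each new operation tends to one of its arguments, uniformly on this range. Letting $t$ range over $[-\infty,\infty]$ shows that $\Pi_s$ is compact.

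**Deviation bound.** Normalizing constants cancel in $\mathcal L_k-\widehat{\mathcal L}_k$, so it suffices to treat $\log f$ for canonical $f$.

On the logarithmic scale, each operation is 1-Lipschitz in each argument and in $t$. Clipping one parameter to $|t|\le sM+\log n$ changes $\log f$ by at most $2/n$. Clip all parameters and round them to a grid of mesh $M/n$. This changes $\log f$ by at most $3sM/n$. It leaves at most $(Csn^2)^s$ templates, where a template specifies the tree, the operations, the parameters and the constant leaves.

Fix a template. On the logarithmic scale, each operation is either $u\pm v$ or $\frac{u+v}2+\psi(\frac{u-v}2)$ with $\psi$ 1-Lipschitz. Rademacher complexity is thus subadditive at every node, and the template has complexity at most $s\mathfrak R_n$. A union bound over templates and owners gives deviation at most

$$2s\mathfrak R_n+2sM\sqrt{\frac{s\log(Csn^2)+\log(2p/\delta)}{2n}}+\frac{6sM}n\le C_0s^2\rho.\qquad∎$$

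## Appendix B. Telescoping: Proofs of Theorems 3.3 and 3.6

In this appendix and the next, fix $\lambda$ and omit the domains with $\lambda_k=0$. Write

$$P=P_\lambda,\qquad\mathcal L=\sum_k\lambda_k\mathcal L_k,\qquad m_j=\sum_k\lambda_kQ_{k,j}.$$

**Lemma B.1.** *Let $Q_{k,j}$, $0\le j\le T$, be positive distributions, with $Q_{k,0}$ uniform. Fix $\pi\in\Pi$ and let $Q'_{k,j}\propto\pi Q_{k,j-1}/m_{j-1}$. Suppose $\mathcal L_k(Q_{k,j})\le\mathcal L_k(Q'_{k,j})+\varepsilon$ for all $k$ and all $j\ge1$. Then*

$$\mathcal L\Big(\frac1T\sum_{j=1}^Tm_j\Big)\le\mathcal L(\pi)+\frac{\mathrm{JSD}^\lambda}T+\varepsilon .$$

*Proof.* Draw $I\sim\lambda$ and $X\sim P_I$. Put $q_j(k|x)=\lambda_kQ_{k,j}(x)/m_j(x)$ and $c_j=\mathbb E[-\log q_j(I|X)]$. Then

$$\sum_k\lambda_k\mathcal L_k(Q_{k,j})=\mathcal L(m_j)+c_j-H(\lambda).$$

Also $Q'_{k,j}=\pi\,q_{j-1}(k|\cdot)/Z_k$, where $\sum_kZ_k=1$. By Gibbs' inequality,

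$$\sum_k\lambda_k\mathcal L_k(Q'_{k,j})=\mathcal L(\pi)+c_{j-1}+\sum_k\lambda_k\log Z_k\le\mathcal L(\pi)+c_{j-1}-H(\lambda).$$

Hence $\mathcal L(m_j)-\mathcal L(\pi)\le c_{j-1}-c_j+\varepsilon$. Now $c_0-c_T\le H(I)-H(I|X)=\mathrm{JSD}^\lambda$. Sum over $j$ and use the convexity of $\mathcal L$. ∎

**Proof of Theorem 3.3.** For all $\pi$ and $\lambda$, we have $|Q'_{k,j}|\le1+(p+1)s_{j-1}\le s_j$. By Lemma 2.1, the maximum-likelihood fits satisfy the hypothesis of Lemma B.1 with $\varepsilon=2C_0s_T^2\rho$. ∎

**Proof of Theorem 3.6.** We have $Z_k\le1$, $m_{j-1}\le1$ and $\lambda_k\ge1/n$. Every candidate in round $j$ is therefore at least $e^{-M}Q_{k,j-1}/n$. So all log-losses lie in $[0,B]$, where $B=(T+1)(M+\log n)$.

Given the earlier rounds, each owner has at most $|\Pi|(n+1)^p$ candidates and a fresh sample. By Hoeffding's inequality and a union bound, the hypothesis of Lemma B.1 holds for all $\pi\in\Pi$ and $\lambda\in\Gamma$, with $\varepsilon$ of the order of the theorem's second term.

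For general $\lambda$, take $\lambda'\in\Gamma$ proportional to $\lfloor n\lambda\rfloor$. Then $\lambda=(1-p/n)\lambda'+(p/n)\lambda''$ for some $\lambda''\in\Delta$. Passing from $\lambda'$ to $\lambda$ adds at most $-\log(1-p/n)+pB/n$ to the bound, which the second term absorbs. ∎

## Appendix C. The Optimal Rate: Proof of Theorem 3.1

Work on the event of Lemma 2.1 for $s=s_\Lambda$, and put $\varepsilon=C_0s_\Lambda^2\rho$. The rest of the argument is deterministic, so it holds for all $\lambda$ at once. The notation $\lesssim$ hides a factor $p^{O(1)}$.

### C.1 Stability of the Fits

**Lemma C.1.** *The fit $Q=Q_{k,j}$ satisfies $|Q|\le s_j/2$ and $\widehat{\mathcal L}_k(Q)\le\widehat\ell_k(s_{j-1})$. Let $h$ be a formula, and let $f$ be $Q+h$, $Qh$ or $\min(Q,h)$. If $|h|\le s_j/2$, then*

$$\mathbb E_{P_k}\log(f/Q)\le\sum_xf(x)-1+\tau_{k,j}|h|+2\varepsilon.\tag{1}$$

*If $j<\Lambda$ and $|h|\le s_{j+1}/2$, then (1) holds with $\widehat\ell_k(s_{j-1})-\widehat\ell_k(s_{j+1})$ in place of $\tau_{k,j}|h|$.*

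*Proof.* Let $s$ be the selected size and $\tau=\tau_{k,j}$. If $\tau=0$, then $s=s_{j-1}$. Otherwise, comparison with $s_{j-1}$ gives

$$\tau(s-s_{j-1})\le\widehat\ell_k(s_{j-1})-\widehat\ell_k(s_j)=\tau s_j/4.$$

In both cases $s_{j-1}\le s\le s_j/2$, which proves the first two claims.

Let $Z=\sum_xf(x)$, so that $f/Z\in\Pi_{s+|h|}$. If $|h|\le s_j/2$, optimality of $s$ gives $\widehat{\mathcal L}_k(f/Z)\ge\widehat{\mathcal L}_k(Q)-\tau|h|$. If $|h|\le s_{j+1}/2$, then $\widehat{\mathcal L}_k(f/Z)\ge\widehat\ell_k(s_{j+1})$. Pass to population losses and use $\log Z\le Z-1$. ∎

Define

$$\ell_j=\min_{Q\in\Pi_{s_j}}\mathcal L(Q),\qquad J_j=\sum_k\lambda_k\widehat\ell_k(s_j),\qquad\beta_j=J_{j-1}-J_j\ge0.$$

Then $\sum_k\lambda_k\tau_{k,j}=4\beta_j/s_j$. Any experts satisfy $\mathcal L(Q_\lambda)\le\sum_k\lambda_k\mathcal L_k(Q_k)+\log p$, because $Q_\lambda\ge\lambda_kQ_k$. A mixture of $p$ members of $\Pi_{s_j}$ lies in $\Pi_{s_{j+1}}$. Hence, for $j\le\Lambda$,

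$$J_j\le\ell_j+\varepsilon,\qquad\ell_{j+1}\le J_j+\log p+\varepsilon,\qquad\mathcal L(m_j)\le\ell_{j-1}+\log p+2\varepsilon.\tag{2}$$

### C.2 One Block of Scales

**Lemma C.2.** *There is $\kappa=p^{O(1)}$ with the following property. Let $a\ge0$ and $K\ge1$ be integers with $a+6K\le\Lambda$ and $\varepsilon\le16^{-K}$. Let $\bar m$ be the average of $m_j$ over the integers in $I_1\cup I_2$, where $I_1=(a+K,a+2K]$ and $I_2=(a+3K,a+4K]$. Then*

$$\mathcal L(\bar m)\le\ell_a+\kappa\,(\ell_a-\ell_{a+6K}+K^{-2}).$$

*Proof.* Put $G=\ell_a-\ell_{a+6K}\ge0$ and $\eta=G+K^{-2}$. If $G\ge1$, the claim follows from (2) and convexity. Assume $G<1$. Then (2) gives

$$\sum_{j=a+1}^{a+4K+1}\beta_j\le\ell_a-\ell_{a+4K+2}+\log p+2\varepsilon\lesssim1.\tag{3}$$

Let $\pi\in\Pi_{s_a}$ attain $\ell_a$, and let $\|\cdot\|$ be the norm of $L_2(\pi)$. If $|h|\le s_{a+6K}/2$, the normalization of $\pi h$ has loss at least $\ell_a-G$. Therefore

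$$\mathbb E_P\log h\le\mathbb E_\pi[h-1]+G.\tag{4}$$

For $j\in I_1\cup I_2$, define

$$y_j=m_j/\pi,\qquad z_j=\min(y_j,2p),\qquad\phi_j=z_j-1.$$

Each $z_j$ is a formula, of size at most $ps_j/2+s_a+1\le ps_j$.

**Step 1: Truncation removes little mass.** Let $r_k=\lambda_kQ_{k,j}/\pi$ and $\xi_k=\tau_{k,j}s_a+2\varepsilon$. Apply (1) to $f=\min(Q_{k,j},2\pi/\lambda_k)$ and multiply by $\lambda_k$:

$$\mathbb E_\pi(r_k-2)_+\le\lambda_k\mathbb E_{P_k}\log\max(1,r_k/2)+\lambda_k\xi_k.$$

Use $\lambda_kP_k\le P$, and then (4) with $h=1/\min(1,2/r_k)$. The first term on the right is at most $\frac12\mathbb E_\pi(r_k-2)_++G$. Rearranging and summing over $k$ gives

$$\mathbb E_\pi[y_j-z_j]\le\sum_k\mathbb E_\pi(r_k-2)_+\le2pG+8\beta_js_a/s_j+4\varepsilon\lesssim\eta.\tag{5}$$

The last step uses (3) and $s_a/s_j\le8^{-K}$.

**Step 2: Comparing $P$ with $\pi$.** Let $1+\phi$ be any convex combination of $1$ and the $z_j$. Its size is at most $2ps_{a+4K}$, so (4) applies to each test function in this step.

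Take $w=1+\phi/2\in[\frac12,p+\frac12]$ and $h=(w+1/w)/2=1+\phi^2/(8w)$. Since $\phi^2\lesssim\log h$ and $h-1\le\phi^2/4$, we get

$$\mathbb E_P\phi^2\lesssim\|\phi\|^2+G.\tag{6}$$

For $t\ge-1/2$ we have $t-t^2\le\log(1+t)\le t$ and $1/(1+t)\le1-t+2t^2$. Taking $h=(1+\theta\phi)^{\pm1}$ in (4) and using (6) gives

$$|(\mathbb E_P-\mathbb E_\pi)\phi|\lesssim\theta\|\phi\|^2+G/\theta\qquad(0<\theta\le\tfrac12).\tag{7}$$

**Step 3: Different scales are nearly orthogonal.** Let $I$ be $I_1$ or $I_2$. Put $b_j=\beta_j+\beta_{j+1}+\eta$. By (3), $\sum_{j\in I}b_j\lesssim K^2\eta$.

Take $i\le j$ in $I$ and $0<\theta\le1/2$. The formula $h=1/(1-\theta+\theta z_i)$ has size at most $s_{i+1}/2$. Apply Lemma C.1 to $f=Q_{k,j}h$, using its last assertion when $i=j$, and average with weights $\lambda_k$. Since $\varepsilon\le4^{-(j-i)}\eta$,

$$\mathbb E_P\log h-\mathbb E_{m_j}[h-1]\lesssim4^{-(j-i)}b_j.$$

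By (5), $\mathbb E_{m_j}\phi_i^2\lesssim\|\phi_i\|^2+\eta$. The elementary inequalities of Step 2 then yield

$$(\mathbb E_{m_j}-\mathbb E_P)\phi_i\lesssim4^{-(j-i)}b_j/\theta+\theta(\|\phi_i\|^2+\eta).\tag{8}$$

First let $i=j$. Since $(y_j-z_j)\phi_j\ge0$, we have $\|\phi_j\|^2\le(\mathbb E_{m_j}-\mathbb E_\pi)\phi_j$. Add (7) and (8), with $\theta=p^{-O(1)}$ small enough to absorb the multiples of $\|\phi_j\|^2$. This gives $\|\phi_j\|^2\lesssim b_j$.

For $i<j$, take $\theta=2^{-(j-i)}$ in (8) to obtain

$$(\mathbb E_{m_j}-\mathbb E_P)\phi_i\lesssim2^{-(j-i)}(b_i+b_j).\tag{9}$$

**Step 4: The average is small.** Let $S_j=\sum_{i\in I,\,i\le j}\phi_i$ and $V=\max_{j\in I}\|S_j\|^2$. Then

$$\|S_j\|^2-\|S_{j-1}\|^2=\|\phi_j\|^2+2\mathbb E_\pi[\phi_jS_{j-1}],$$

and

$$\mathbb E_\pi[\phi_jS_{j-1}]=\sum_{i\in I,\,i<j}(\mathbb E_{m_j}-\mathbb E_P)\phi_i+(\mathbb E_P-\mathbb E_\pi)S_{j-1}-\mathbb E_\pi[(y_j-z_j)S_{j-1}].$$

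Bound the first term by (9) and the second by (7) with $\phi=S_{j-1}/K$. Bound the third by (5), using $|S_{j-1}|\le2pK$. Summing over $j$ gives

$$V\lesssim K^2\eta+\theta V+K^2G/\theta.$$

A small enough $\theta=p^{-O(1)}$ gives $V\lesssim K^2\eta$.

Write $\bar z_1,\bar z_2,\bar z$ for the averages of $z_j$ over $I_1$, $I_2$ and $I_1\cup I_2$, and use the same notation for $y$ and $\phi$. We have shown

$$\|\bar\phi_1\|^2+\|\bar\phi_2\|^2+\|\bar\phi\|^2\lesssim\eta.\tag{10}$$

**Step 5: The lower tail.** Let $h=\min(1,(2\bar z_1)^{-K})$. By (10) and Chebyshev's inequality,

$$\mathbb E_\pi h\le\pi(\bar z_1<3/4)+(2/3)^K\lesssim\eta.$$

For $j\in I_2$ we have $|h\pi|\le2Kps_{a+2K}\le s_j/(2K^2)$. Apply (1) to $f=Q_{k,j}+h\pi/\lambda_k$, and note that $f/Q_{k,j}\ge1+h/y_j$. Averaging with weights $\lambda_k$ gives

$$\mathbb E_P\log(1+h/y_j)\le p\,\mathbb E_\pi h+2\beta_jK^{-2}+2\varepsilon\lesssim\eta.$$

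By convexity in $y_j$, it follows that $\mathbb E_P\log(1+h/\bar y_2)\lesssim\eta$.

**Step 6: Conclusion.** We claim that, pointwise,

$$-\log\bar y\le-\bar\phi+2\bar\phi^2+\log(1+h/\bar y_2).$$

If $\bar z\ge1/4$, this follows from $\bar y\ge\bar z$ and the inequality $-\log(1+t)\le-t+2t^2$ for $t\ge-3/4$. If $\bar z<1/4$, then $h=1$, $-\bar\phi\ge\log2$ and $\bar y\ge\bar y_2/2$, which again gives the claim.

Take expectations under $P$. The left side becomes $\mathcal L(\bar m)-\ell_a$. By (5), $-\mathbb E_\pi\bar\phi=\mathbb E_\pi[\bar y-\bar z]\lesssim\eta$. Together with (6), (7), (10) and Step 5, this shows that the right side is $\lesssim\eta$. ∎

### C.3 Combining the Blocks

Since $1-\gamma^{1/3}\ge(1-\gamma)/3$, we have $\sum_r\gamma^{r/3}\le3(1+\kappa)$, and hence $\Lambda\lesssim K$.

Suppose first that no $K\ge1$ satisfies $C_0s_\Lambda^2\rho\le16^{-K}$. Then $\log(1/\rho)\lesssim1$. In this case let each owner output its maximum-likelihood fit in $\Pi$. The excess loss is at most $\log p+2C_0\rho$, which is within the claimed bound.

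Otherwise, the largest admissible $K$ satisfies $\log(1/\rho)\lesssim K$. Lemma C.2 applies to every block, because $K_r\le K$. Put $g_r=\ell_0-\ell_{a_r}$ and $\bar m_r=\sum_k\lambda_kB_{k,r}$. Using $(1-\gamma)(1+\kappa)=1$ and $(1-\gamma)\kappa=\gamma$, we get

$$(1-\gamma)\gamma^r\big(\mathcal L(\bar m_r)-\ell_0\big)\le\gamma^{r+1}g_{r+1}-\gamma^rg_r+\gamma^{r+1}K_r^{-2}.$$

By (2),

$$\gamma^R\big(\mathcal L(m_\Lambda)-\ell_0\big)\le-\gamma^Rg_R+\gamma^R(\log p+1).$$

Add these inequalities. Since $g_0=0$, all the $g_r$ cancel. We also have $\ell_0\le\min_\Pi\mathcal L$ and $\gamma^R\le K^{-2}$. Convexity now gives

$$\mathcal E_\lambda(Q_\lambda)\le\frac{3(1+\kappa)+\log p+1}{K^2}\lesssim\frac1{\log^2(1/\rho)}.$$

Finally, $|Q_k|\le\sum_{j\le\Lambda}s_j/2\le s_\Lambda\le\rho^{-1/2}$. ∎

## Appendix D. The Lower Bound: Proof of Theorem 3.4

### D.1 Construction

**The tree.** Let $q=p-1$, and let $D$ be the least integer with $q^D\ge n^2$. Then $q^D\le n^3$ and $D\le C\log n/\log p$. Put

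$$\mathcal X=[q]^D\times\{\pm1\}\times\mathbb F_2^d,\qquad\chi_t(z,b,y)=b\,(-1)^{t\cdot y}\quad(t\in\mathbb F_2^d).$$

A *node* is a word $v$ over $[q]$ of length $|v|\le D$. Let $X_v$ consist of the points whose first coordinate begins with $v$, and let $U_v$ be uniform on $X_v$. Write $\langle f,h\rangle_v=\mathbb E_{U_v}[fh]$ and $\|f\|_v=\mathbb E_{U_v}|f|$. Under each $U_v$, the functions $\chi_t$ are orthonormal and have mean zero.

Working down from the root, assign an owner $o(v)\in[p]$ to each node so that a node and its $q$ children have distinct owners.

**The domains.** Draw independent uniform pairs $(\sigma_z,t_z)\in\{\pm1\}\times\mathbb F_2^d$, one for each leaf $z$. Define the *pattern* $u$ to equal $\sigma_z\chi_{t_z}$ on $X_z$.

Identify $\mathbb F_2^d$ with the field of order $2^d$ and fix distinct elements $\theta_1,\dots,\theta_p$. Draw $t',t''$ uniformly, independently of each other and of $u$. The *signal* of owner $k$ is $e_k=\chi_{t'+t''\theta_k}$. The signals are uniform and pairwise independent.

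Let $P_v$ have density $1+\frac14\big(e_{o(v)}+(-1)^{|v|}u\big)$ with respect to $U_v$.

**The instances.** Each node $v$ defines an instance. Owner $o(v)$ holds $P_v$ and has weight $1/2$. Every other owner has weight $1/(2q)$. Let $f^v$ be the density of the resulting mixture with respect to $U_v$.

- If $v$ is internal, owner $o(w)$ holds $P_w$ for each child $w$. The pattern cancels, and $f^v=1+(e_{o(v)}+e_{o(w)})/8$ on $X_w$.
- If $v$ is a leaf, the other owners hold $U_v$. Then $f^v=1+(e_{o(v)}+(-1)^Du)/8$.

In both cases $f^v\le5/4$.

**The class.** At most $4n^3\,2^{2d}$ mixtures arise in this way. Let $\Pi$ consist of these mixtures, each blended with weight $1/n$ on the uniform distribution on $\mathcal X$. Then $\log|\Pi|\le2d$, and we may take $M=\log(n|\mathcal X|)\le d$. Every instance has $\min_\pi\mathrm{KL}(P_\lambda\|\pi)\le-\log(1-1/n)\le2/n$.

**The experts.** Given $u$ and the signals, train owner $o(v)$ once on $P_v$, for each node $v$, and call the result $Q_v$. For each leaf $v$, also train the other owners on $U_v$. Use independent samples and the common seed throughout. Each instance then has experts with the correct joint law. The same expert $Q_w$ appears in instance $w$ and in the instance of the parent of $w$.

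Let $\epsilon$ be any number larger than the maximum of $\mathbb E\inf_{g,a}\|\pi_{g,a}-P_\lambda\|_1$ over all nodes and all values of $u$ and the signals. We will show that $\epsilon\ge c/D$. From now on, expectations include $u$ and the signals.

Choose a near-minimizer $(g^v,a^v)$ in each instance. On $X_v$, let $F^v_l$ be the $l$-th summand of $\pi_{g^v,a^v}$ multiplied by $|X_v|$. Then

$$R^v:=\sum_lF^v_l-f^v\qquad\text{satisfies}\qquad\mathbb E\|R^v\|_v\le\epsilon.$$

We use the following *truncation fact*: replacing any of the $F^v_l$ by $\min(F_l^v,2)$ does not increase $|R^v|$ at any point. Indeed, wherever a term changes, the residual decreases and stays positive.

### D.2 A Small Gate Cannot Supply a Missing Character

A *chain* is a set of $[-2,2]$-valued functions that is totally ordered pointwise.

**Lemma D.1.** *Let $\mathcal H$ be a union of at most $|\mathcal G|^2$ sets of the form $\{h_1h_2h_3:h_i\in\mathcal K_i\}$, where the $\mathcal K_i$ are chains. Let $t$ be uniform and independent of $\mathcal H$. Then, for every node $v$,*

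$$\mathbb E\sup_{h\in\mathcal H}|\langle h,\chi_t\rangle_v|\le\zeta:=C\,2^{-d/10}.$$

*Proof.* Condition on $\mathcal H$. Within a chain, the $\|\cdot\|_v$-distance between two functions is the absolute difference of their means. So for $\xi\le1$, a chain has a $\xi$-net of size at most $5/\xi$. Hence $\mathcal H$ has a $12\xi$-net of size at most $|\mathcal G|^2(5/\xi)^3$.

By Bessel's inequality, each member $h$ of the net has $\mathbb E\langle h,\chi_t\rangle_v^2\le64\cdot2^{-d}$. The expected supremum is therefore at most $12\xi+8|\mathcal G|(5/\xi)^{3/2}2^{-d/2}$. Take $\xi=2^{-d/10}$. ∎

### D.3 An Expert Contributes Equally in Its Two Instances

**Lemma D.2.** *Let $w$ be a child of $v$, and let $k=o(w)$. Then*

$$\mathbb E\|F^v_k-F^w_k\|_w\le80p\zeta+21\big(\mathbb E\|R^v\|_w+\mathbb E\|R^w\|_w\big).$$

*Proof.* Work on $X_w$. Write $F=F_k^v=\psi Q_w$ and $F'=F_k^w=\psi'Q_w$, where $\psi$ and $\psi'$ are positive multiples of $g^v(\cdot,k)$ and $g^w(\cdot,k)$. Put $\omega=\psi'/(\psi+\psi')$, with $0/0=1/2$, and $s=\operatorname{sign}(2\omega-1)$. Then

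$$\omega F=(1-\omega)F',\qquad|F-F'|=|2\omega-1|\,(F+F').\tag{11}$$

Define

$$H=f^v-\frac{e_k}8-\sum_{l\ne k}\min(F_l^v,2),\qquad H'=f^w-\frac{e_k}8-\sum_{l\ne k}\min(F_l^w,2).$$

By the truncation fact, $F=e_k/8+H+r$ and $F'=e_k/8+H'+r'$, with $|r|\le|R^v|$ and $|r'|\le|R^w|$. Substitute into the first identity in (11), multiply by $se_k$, and integrate:

$$\tfrac18\|2\omega-1\|_w\le|\langle s\omega H,e_k\rangle_w|+|\langle s(1-\omega)H',e_k\rangle_w|+\|R^v\|_w+\|R^w\|_w.$$

The term $e_k/8$ cancels in both $H$ and $H'$. Each is then a sum of at most $2p$ terms. Up to sign, every term is one of the following:

- the constant $1$, or $u/8$;
- a signal $e_l/8$ with $l\ne k$, restricted to a subtree;
- a function $\min(a\,g(\cdot,l)\,Q,2)$ with $a>0$, where $Q$ is an expert of an owner $l\ne k$.

Fix one term and fix the pair $(g^v,g^w)\in\mathcal G^2$. As the scalar weights vary, this term ranges over a chain. So do $s$, $\omega$ and $1-\omega$.

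The union of the resulting product sets over all pairs of gates depends only on $u$, one signal $e_l$ with $l\neq k$, one sample of owner $l$, and the seed. By pairwise independence of the signals, it is independent of $e_k$. Applying Lemma D.1 to each term gives

$$\tfrac18\mathbb E\|2\omega-1\|_w\le4p\zeta+\mathbb E\|R^v\|_w+\mathbb E\|R^w\|_w.$$

Finally, $F+F'\le\frac52+|R^v|+|R^w|$. The second identity in (11) gives $|F-F'|\le\frac52|2\omega-1|+|R^v|+|R^w|$, and the claim follows. ∎

### D.4 Propagation from the Leaves to the Root

Let $\alpha_v=\mathbb E\langle F^v_{o(v)},u\rangle_v$. This measures how much of the pattern the expert at $v$ contributes in its own instance.

**Leaves.** If $v$ is a leaf, the other experts in instance $v$ are independent of $t_v$. Also $\mathbb E\langle f^v,u\rangle_v=(-1)^D/8$, since $\sigma_v$ is a symmetric sign. The truncation fact and Lemma D.1 give

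$$|\alpha_v-(-1)^D/8|\le p\zeta+\epsilon.$$

**Internal nodes.** Let $w$ be a child of $v$. Since $f^v$ is independent of $u$, we have $\mathbb E\langle f^v,u\rangle_w=0$. For each leaf $z$ in the subtree of $w$, the expert of any sibling of $w$ is independent of $t_z$. Truncate the siblings' terms, apply Lemma D.1 on each $X_z$, and average over $z$:

$$\big|\mathbb E\langle F^v_{o(v)}+F^v_{o(w)},u\rangle_w\big|\le p\zeta+\mathbb E\|R^v\|_w.$$

Use Lemma D.2 to replace $F^v_{o(w)}$ by $F^w_{o(w)}$, and average over the children $w$. The average of $\|R^v\|_w$ is $\|R^v\|_v$, so

$$\Big|\alpha_v+\frac1q\sum_w\alpha_w\Big|\le81p\zeta+43\epsilon.$$

Induction up to the root $\varnothing$ gives

$$\alpha_\varnothing\ge\tfrac18-(D+1)(81p\zeta+43\epsilon).\tag{12}$$

### D.5 The Root Cannot Learn the Pattern

Let $k=o(\varnothing)$ and $Q=Q_\varnothing$. Under either kind of budget, the mutual information $I(u;Q)$ is at most $n$. With $n$ samples it is at most $n\max\mathrm{KL}(P_\varnothing\|U_\varnothing)\le n\log(3/2)$. With a list of $2^n$ experts it is at most $n\log2$.

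For each value of $Q$, the functions $\min(a\,g(\cdot,k)\,Q,2)$ form $|\mathcal G|$ chains with values in $[0,2]$. They have a $(2/n)$-net $\mathcal N_Q$ of size at most $|\mathcal G|(n+1)\le e^{2n}$. Put $\Psi=\max_{h\in\mathcal N_Q}\langle h,u\rangle_\varnothing$. Since $(F_k^\varnothing-2)_+\le|R^\varnothing|$,

$$\alpha_\varnothing\le\epsilon+2/n+\mathbb E\Psi.$$

For fixed $h$, the quantity $\langle h,u\rangle_\varnothing$ is an average of $q^D\ge n^2$ independent symmetric variables in $[-2,2]$. If $u$ and $Q$ were independent, Hoeffding's lemma would therefore give $\mathbb Ee^{t\Psi}\le e^{2n+2t^2/n^2}$ for all $t>0$.

Apply the Donsker–Varadhan inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^f$, with $\mu$ the joint law of $(u,Q)$ and $\nu$ the product of its marginals. It gives

$$\mathbb E\Psi\le\inf_{t>0}\Big(\frac{3n}t+\frac{2t}{n^2}\Big)=\sqrt{24/n}.$$

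Combining this with (12),

$$\tfrac18\le(43D+44)\,\epsilon+81(D+1)p\zeta+2/n+\sqrt{24/n}.$$

Since $d\ge30\log n$, we have $\zeta\le Cn^{-2}$. As $p\le n$, the last three terms sum to at most $1/16$ for $n\ge C$. Hence $\epsilon\ge c/D$, which proves the $\ell_1$ bound.

By Pinsker's inequality, $\mathcal E_\lambda(\pi_{g,a})\ge\frac12\|\pi_{g,a}-P_\lambda\|_1^2-2/n$ for every normalized gated model. Jensen's inequality then gives the bound on the excess loss, after decreasing $c$. ∎
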